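# CORRECTING CORRELATED FORECASTS: QUERY COMPLEXITY, EXTRAPOLATION, AND INTERACTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts who forecast the same outcome often hold correlated evidence, and they answer questions about it imperfectly. When each answer has bounded relative error, the minimax risk of aggregation is known for independent signals and linear queries fixed in advance. We remove both restrictions. For dependent information, we determine the number of queries needed to reach any risk $\varepsilon\le1/2$, up to universal constant factors. The bounds are uniform in the number of experts, their unequal precisions, the accuracy, and the strength of the dependence. Correlation acts as an explicit loss of precision in the independent-signal formula. A deterministic linear protocol attains the upper bound. The lower bound allows nonlinear questions, adaptive choice of experts, and communication of earlier answers. For independent signals, we prove that these powers leave the minimax risk exactly unchanged. We also determine the order of the cost of summing residual corrections. Summation is optimal under independence, but loses an unbounded factor as correlation grows.

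## 1 Introduction

Suppose two services forecast a crop yield, one from satellite images and the other from rainfall gauges. Their inputs are dependent, but need not split into a shared part and independent private parts. An aggregator sees neither input and does not know their joint law. It can ask either service to predict the yield, or a quantity built from the yield and earlier forecasts. Every answer is approximate.

Frongillo et al. (2025) introduced residual queries, which ask an expert to predict the error of the current aggregate. With independent additive signals and exact answers, one pass recovers the outcome. They left correlated signals for future work. Anonymous (2026, Theorem 6) allowed relative errors and found the exact minimax risk for unequal precisions and every budget. That theorem assumes independent signals, linear targets, a schedule fixed in advance, and no communication between experts. We ask: *how many imperfect answers are needed when the evidence is correlated and the aggregator may interact with the experts?*

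The question belongs to robust forecast aggregation (Arieli et al., 2018; Neyman & Roughgarden, 2022). Correlated features also appear in collaborative and networked prediction (Collina et al., 2026; Kearns et al., 2025; Bateni et al., 2026; Pal, 2026). Those works study agents who predict the outcome from their own features and other agents' predictions, whereas we optimize over the questions. For correlated information, Anonymous (2026) bounds the propagation of absolute errors and analyzes Gaussian least-squares sweeps, but gives no minimax result.

We measure dependence by the largest fraction $\gamma$ of residual energy that survives one exact pass. Independent signals have $\gamma=0$ whatever their overlap, and every information structure on a finite probability space has $\gamma<1$. Our contributions are as follows.

1. **The query complexity under correlation.** We give matching bounds for all $\gamma<1$ and all precisions (Theorem 1). If expert $i$ has squared relative tolerance $\rho_i$ and $\gamma$ is bounded away from zero, the answer is of order $(1-\gamma)^{-1/2}\log(1/\varepsilon)\sum_i(1-\rho_i)^{-1}$.

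2. **The exact value under interaction.** For independent signals, the value in Theorem 6 of Anonymous (2026) remains exact for adaptive, nonlinear protocols in which experts may see the transcript (Theorem 3).

3. **The cost of residual summation.** Under its best schedule, summation pays $(1-\gamma)^{-1}$ in place of $(1-\gamma)^{-1/2}$ (Proposition 6).

Several tools come from optimization. Momentum and tridiagonal hard instances are classical (Nesterov, 2004), as are accelerated projection sweeps (Bauschke et al., 2003) and inexact polynomial iterations (Golub & Overton, 1988). Arjevani & Shamir (2015) split a chain between parties. Huang et al. (2022) and He et al. (2023) slow a chain by random erasures and improve compressed messages by repeated refinement. Sending differences from a stored estimate appears in Mishchenko et al. (2019) and Richtárik et al. (2021). With contractive compression, the accelerated bounds of He et al. (2023) lose logarithmic factors, and those of Gao et al. (2025) are quadratic in the inverse compression quality. Carmon et al. (2022) remove logarithms from accelerated proximal methods. Our upper bound must also control errors passed between experts inside a sweep, without loss in the number of experts. Our lower bounds make no linear-span assumption.

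## 2 Correlated information and imperfect predictions

There are $n\ge2$ experts with arbitrary $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_n$. Put

$$\mathcal H_i=L^2(\mathcal F_i),\qquad P_i=\mathbb E[\,\cdot\mid\mathcal F_i],\qquad C_i=I-P_i,\qquad \mathcal H=\overline{\mathcal H_1+\dots+\mathcal H_n}.$$

The target $Y\in\mathcal H$ is centered and has $\|Y\|=1$. Risk is mean squared error. All operators are restricted to $\mathcal H$.

**Strength of dependence.** Let $F=C_n\cdots C_1$. For $0\le\gamma<1$, the class $\mathcal D_\gamma$ contains all instances with $\|F\|^2\le\gamma$. For two experts, $\|F\|$ is the cosine of the Friedrichs angle between their spaces (Deutsch, 2001). This is their maximal correlation after shared functions are removed.

Let $\mathcal D_{\rm ind}$ be the independent additive family. There $Y$ is a finite sum of independent centered primitives, each expert sees some of them, and each primitive has an owner. The projections then commute, so $F$ annihilates every $\mathcal H_i$. Hence $\mathcal D_{\rm ind}\subset\mathcal D_0$.

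**Linear protocols.** Expert $i$ has a known squared tolerance $\rho_i\in[0,1)$. As in Anonymous (2026), an independent public seed fixes at most $L$ queries, their coefficients, and a measurable decoder. Reports obey

$$H_t=a_tY+\sum_{s<t}b_{ts}R_s,\qquad R_t=P_{i_t}H_t+e_t,\qquad e_t\in\mathcal H_{i_t},\qquad \|e_t\|^2\le\rho_{i_t}\|P_{i_t}H_t\|^2. \tag{1}$$

The instance is chosen before the seed, and errors may depend on the seed. *Residual summation* takes $a_t=1$ and $b_{ts}=-1$, uses any schedule, and outputs $\sum_tR_t$.

**Interactive protocols.** Condition on the seed. At step $t$, an interactive protocol chooses an expert $i_t$ and a message $M_t$ as measurable functions of the realized earlier reports. The message includes the list $(i_1,\dots,i_t)$ and may include the whole transcript. The target $H_t$ is any measurable function of $(Y,R_1,\dots,R_{t-1})$. On $\{i_t=i\}$, the error is measurable with respect to $\mathcal F_i\vee\sigma(M_t)$, and

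$$R_t=m_t+e_t,\qquad m_t=\mathbb E[H_t\mid\mathcal F_i,M_t],\qquad \mathbb E[e_t^2\mid M_t]\le\rho_i\,\mathbb E[m_t^2\mid M_t]. \tag{2}$$

The decoder is any measurable function of the reports. A target that is not square-integrable incurs infinite risk. Linear protocols are a special case, with messages fixed by the seed.

Write $\mathcal R_L^{\rm int}$, $\mathcal R_L^{\rm lin}$, and $\mathcal R_L^{\rm sum}$ for the three minimax risks. Let $Q^{\rm int}\le Q^{\rm lin}\le Q^{\rm sum}$ be the least budgets at which these risks over $\mathcal D_\gamma$ are at most $\varepsilon$. Throughout, $0<\varepsilon\le1/2$, and

$$\ell=\log\frac1\varepsilon,\qquad s_i=\frac1{1-\rho_i},\qquad S=\sum_is_i,\qquad \Lambda=\sum_i\frac1{\log(1/\rho_i)}.$$

We use $1/\log(1/0)=0$ and $0^0=1$. Note that $n\le S$ and $\Lambda\le S$.

**The independent benchmark.** Let $g_i$ be the piecewise-linear interpolation of $k\mapsto\rho_i^k$ on the nonnegative integers. For real $L\ge0$, define

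$$V_L(\boldsymbol\rho)=\min_{x_i\ge0,\ \sum_ix_i\le L}\ \max_i g_i(x_i).$$

Theorem 6 of Anonymous (2026) states that $\mathcal R_L^{\rm lin}(\mathcal D_{\rm ind})=V_L(\boldsymbol\rho)$ for integer $L$, and that residual summation attains this value.

Each $g_i$ is convex. Jensen's inequality therefore gives, for random visit counts with $\sum_iN_i\le L$,

$$\max_i\mathbb E\rho_i^{N_i}\ge V_L(\boldsymbol\rho). \tag{3}$$

Also $g_i(x)\ge\max\{1-x,\rho_i^x\}$, so

$$V_L(\boldsymbol\rho)\le\varepsilon\quad\Longrightarrow\quad L\ge n/2\ \text{ and }\ L\ge\ell\Lambda. \tag{4}$$

## 3 The query cost of correlation

Define

$$\mu=1-\gamma,\qquad q=\left(\frac{1-\sqrt\mu}{1+\sqrt\mu}\right)^2,\qquad \Phi_c=n+\ell\Lambda+\frac{\ell S}{\log(1/c)}\quad(0\le c<1).$$

**Theorem 1 (Query complexity under correlation).** *For all $n\ge2$, $\boldsymbol\rho\in[0,1)^n$, $\gamma\in[0,1)$, and $\varepsilon\in(0,1/2]$,*

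$$\tfrac17\,\Phi_q\le Q^{\rm int}\le Q^{\rm lin}\le2300\,\Phi_q .$$

*Thus both complexities have order*

$$n+\log\frac1\varepsilon\,\sum_{i=1}^n\left[\frac1{\log(1/\rho_i)}+\frac1{(1-\rho_i)\log(1/q)}\right].$$

*The upper bound is attained by a deterministic protocol with a linear decoder that knows only $\boldsymbol\rho$, $\gamma$, and $\varepsilon$.*

*Proof idea.* Rare private signals force the cost $n+\ell\Lambda$, even under interaction. A Gaussian chain with randomly assigned links forces the last term. For the upper bound, we extrapolate both the aggregate and each expert's next correction. The queries then concern second differences, whose norms are summable. Section 5 completes the proof. The constants are not optimized. □

The theorem also extends the benchmark formula. Define the *effective tolerances*

$$\hat\rho_i=\rho_i+(1-\rho_i)q,$$

which equal $\rho_i$ when $\gamma=0$.

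**Corollary 2 (Correlation as lost precision).** *At every budget $L$,*

$$V_L(\hat{\boldsymbol\rho})\le\mathcal R_L^{\rm lin}(\mathcal D_\gamma)\le2V_{L/9200}(\hat{\boldsymbol\rho}).$$

Since $1-\hat\rho_i=(1-\rho_i)(1-q)$, correlation scales the useful fraction of every answer by the same factor. In particular, exact experts with correlated evidence behave like imperfect experts with independent evidence.

## 4 The limits of interaction

The hard instance of Anonymous (2026) relies on linear targets and a schedule fixed by the seed. A different instance gives the same value without those restrictions.

**Theorem 3 (Exact value under interaction).** *For every budget $L$,*

$$\mathcal R_L^{\rm int}(\mathcal D_{\rm ind})=V_L(\boldsymbol\rho).$$

*Proof idea.* Each expert has a rare, large private signal. An expert whose signal occurs answers as though it had not, until a geometrically distributed visit. This obeys (2) for every target. Before any disclosure, the protocol follows a single path, so adaptation does not help. The problem becomes a search game with overlook probabilities, of the kind studied by Subelman (1981). Appendix A gives the proof. □

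**Theorem 4 (Lower bounds from a Gaussian chain).** *For $0<\gamma<1$ and every budget $L$,*

$$\mathcal R_L^{\rm int}(\mathcal D_\gamma)\ge q^{4L/S}.$$

*If the seed fixes the schedule, the worst-case risk is at least $V_L(\hat{\boldsymbol\rho})$, even with nonlinear targets and communication. The hard instances satisfy $\|F\|^2\le\gamma$ for every ordering of the experts.*

*Proof idea.* The target is correlated only with the first link of a chain, and each link only with its neighbors. A conditional expectation cannot reach past the first unrevealed link that the expert lacks. The protocol must therefore find that link's owner and obtain an unerased answer. This takes order $S$ queries and reduces the remaining variance by at most the factor $q$. Appendix B gives the proof. □

Letting $\gamma\to1$ shows that a restriction on dependence is necessary. Without one, the minimax risk is one at every budget.

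## 5 Summing and extrapolating corrections

A *sweep* along a list $j_1,\dots,j_p$ starts from $w_0=y\in\mathcal H$ and subtracts corrections $u_t\in\mathcal H_{j_t}$. Define the ideal corrections $x_t$ and the defects $d_t$ by

$$w_t=w_{t-1}-u_t,\qquad x_t=P_{j_t}w_{t-1},\qquad d_t=u_t-x_t.$$

The tuples $\mathbf u,\mathbf x,\mathbf d$ carry the Hilbert direct-sum norm.

**Lemma 5 (Energy balance).** *Let $G=C_{j_p}\cdots C_{j_1}$. There are linear operators $K,B,D$, independent of $y$ and $\mathbf d$, such that*

$$w_p=Gy-K\mathbf d,\qquad \mathbf x=By+D\mathbf d,\qquad \|w_p\|^2+\|\mathbf x\|^2=\|y\|^2+\|\mathbf d\|^2.$$

*Moreover, $KK^*=I-GG^*$, $B^*B=I-G^*G$, and $\|D\|\le1$.*

*Proof.* The recursion $w_t=C_{j_t}w_{t-1}-d_t$ is linear in $(y,\mathbf d)$. Its two terms are orthogonal, so $\|w_t\|^2=\|w_{t-1}\|^2-\|x_t\|^2+\|d_t\|^2$. Summing gives the balance. Setting $\mathbf d=0$ or $y=0$ gives the claims about $B$ and $D$.

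The identity for $K$ is Theorem 15 of Anonymous (2026). With $G_t=C_{j_p}\cdots C_{j_{t+1}}$, it follows from $KK^*=\sum_tG_tP_{j_t}G_t^*=\sum_t(G_tG_t^*-G_{t-1}G_{t-1}^*)$. □

**Refining a guess.** Let $w$ be a linear combination of $Y$ and earlier reports, and let $u$ be a linear combination of expert $i$'s reports. Query expert $i$ with target $w-u$ and add the answer to $u$. The result is $P_iw+e$, so its squared distance from $P_iw$ is at most $\rho_i\|u-P_iw\|^2$.

For $0<\sigma<1$, at most $1+\log(\sigma^{-2})/\log(1/\rho_i)$ such queries reduce the distance by the factor $\sigma$. Refining initial guesses $\hat{\mathbf u}$ one after another thus implements a sweep with

$$\|\mathbf d\|\le\sigma\|\mathbf x-\hat{\mathbf u}\|. \tag{5}$$

Each pass through the experts costs at most $n+\Lambda\log(\sigma^{-2})$ queries. When $y$ is the current residual and $\hat{\mathbf u}=0$, this is residual summation.

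**Proposition 6 (Cost of residual summation).** *Under the assumptions of Theorem 1,*

$$\tfrac15\Phi_\gamma\le Q^{\rm sum}\le75\,\Phi_\gamma.$$

*If $\gamma\le1/81$, the upper constant can be replaced by $9$.*

*Proof.* Appendix B.4 proves the lower bound. For the upper bound, sweep along $1,\dots,n$ with $\hat{\mathbf u}=0$. Lemma 5 and (5) give $\|\mathbf d\|^2\le\sigma^2(\|y\|^2+\|\mathbf d\|^2)$ and $(1+\sigma)\|\mathbf x\|\ge\|By\|\ge\sqrt\mu\|y\|$. Consequently,

$$\|w_n\|\le\Big(\sqrt\gamma+\frac{\sigma}{\sqrt{1-\sigma^2}}\Big)\|y\|,\qquad \|w_n\|^2\le\Big(1-\frac{1-\sigma}{1+\sigma}\,\mu\Big)\|y\|^2. \tag{6}$$

Suppose $\gamma\le1/81$, and take $\sigma^2=\tau=\max\{\gamma,\varepsilon^7\}\le1/81$. Each sweep multiplies the risk by at most $9\tau\le\sqrt\tau$. Since $\log(1/\tau)\le7\ell$, we need at most $\lceil2\ell/\log(1/\tau)\rceil\le9\ell/\log(1/\tau)$ sweeps. Their cost is at most

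$$\frac{9\ell n}{\log(1/\tau)}+9\ell\Lambda\le\frac{9n}7+\frac{9\ell n}{\log(1/\gamma)}+9\ell\Lambda\le9\Phi_\gamma.$$

Suppose $\gamma>1/81$, and take $\sigma=1/2$. A sweep costs at most $3S$ and multiplies the risk by at most $1-\mu/3$. Thus $\lceil3\ell/\mu\rceil\le5\ell/\mu$ sweeps suffice. In this range $\log(1/\gamma)\le5\mu$, so the cost is at most $75\Phi_\gamma$. □

As $\gamma\to1$, the ratio $\Phi_\gamma/\Phi_q$ has order $\mu^{-1/2}$. No allocation or ordering can therefore make residual summation optimal for strongly correlated information.

**An extrapolated protocol.** An *epoch* starts from the current residual $y$. Set $r_0=y_1=y$, $\mathbf u_0=\mathbf u_{-1}=0$, and $T=\lceil4/\sqrt\mu\rceil$. For $k=1,\dots,T$:

1. Form the guesses $\hat{\mathbf u}_k=2\mathbf u_{k-1}-\mathbf u_{k-2}$.
2. Sweep from $y_k$ along $1,\dots,n,n,\dots,1$, refining these guesses with $\sigma=1/256$. Call the corrections $\mathbf u_k$ and the output $r_k$.
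3. Set $y_{k+1}=2r_k-r_{k-1}$.

The new residual is $\bar y=T^{-1}\sum_{k=1}^Ty_k$. The first epoch starts from $Y$. Residuals are combined with weights summing to one, so each equals $Y$ minus a fixed linear combination of reports. That combination is the forecast, and every query has the form (1).

**Theorem 7 (Extrapolation with imperfect answers).** *For every instance in $\mathcal D_\gamma$ and all admissible errors, an epoch uses at most $130S/\sqrt\mu$ queries and gives $\|\bar y\|\le\|y\|/2$. Hence*

$$Q^{\rm lin}\le190\,S\ell/\sqrt\mu.$$

Appendix C gives the proof.

*Proof of Theorem 1.* Let $L=Q^{\rm int}$. Theorem 3 and (4) give $n\le2L$ and $\ell\Lambda\le L$. Theorem 4 gives $\ell S/\log(1/q)\le4L$, and this term vanishes if $\gamma=0$. Adding the three bounds yields $\Phi_q\le7L$.

If $\gamma\le1/81$, then $q=\gamma^2/(1+\sqrt\mu)^4\ge\gamma^3$. Proposition 6 gives $Q^{\rm lin}\le9\Phi_\gamma\le27\Phi_q$.

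If $\gamma>1/81$, then $\log(1/q)=4\operatorname{artanh}\sqrt\mu\le12\sqrt\mu$, because $\operatorname{artanh}(x)/x$ is increasing and is below $3$ at $x=\sqrt{80/81}$. Theorem 7 gives $Q^{\rm lin}\le2280\,\Phi_q$. □

*Proof of Corollary 2.* The lower bound is Theorem 4, or Theorem 3 when $\gamma=0$. Put $L'=L/9200$. If $V_{L'}(\hat{\boldsymbol\rho})>1/2$, the zero forecast proves the upper bound.

Otherwise, take any positive $\varepsilon\in[V_{L'}(\hat{\boldsymbol\rho}),1/2]$. The weighted arithmetic–geometric mean inequality gives $\hat\rho_i\ge\max\{\rho_i,q^{1-\rho_i}\}$. Applying (4) to $\hat{\boldsymbol\rho}$ bounds the three terms of $\Phi_q$ by $2L'$, $L'$, and $L'$. Theorem 1 then gives $Q^{\rm lin}\le L$, so the risk is at most $\varepsilon$. □

## 6 Conclusion

The independent-signal allocation formula extends to dependent information once tolerances are replaced by effective tolerances and the budget is rescaled by a universal constant. Extrapolation attains this order, while residual summation does not. Adaptive, nonlinear communication saves nothing under independence and at most a constant factor under correlation.

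The exact risk for $\gamma>0$ remains open. Our protocol needs an upper bound on $\gamma$. The model also assumes that the target lies in the closed sum of the local spaces and that experts know who has been queried.

## A The exact interactive value

This appendix proves Theorem 3. The upper bound is Theorem 6 of Anonymous (2026), since linear protocols are interactive. For the lower bound, fix a protocol and condition on its seed. The instance below depends on neither.

### A.1 Rare private signals

By (3) and the minimax theorem for finite games, some probability vector $v$ satisfies

$$\sum_iv_i\rho_i^{N_i}\ge V_L(\boldsymbol\rho)\qquad\text{for all }N\in\mathbb Z_+^n\text{ with }\sum_iN_i\le L. \tag{7}$$

Fix $0<\delta<1$ and put $a^2=(1-\delta)/\delta$. Expert $i$ privately owns three primitives. The first, $X_i$, equals each of $\pm a$ with probability $\delta v_i/2$ and is otherwise zero. The other two, $U_i$ and $U_i'$, are $N(0,\delta/(2n))$. All primitives are independent and their sum $Y$ has variance one, so the instance lies in $\mathcal D_{\rm ind}$.

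Let $\theta_i=(1-\delta)\rho_i$. Construct a positive integer $\tau_i$ from $U_i-U_i'$ such that $\Pr(\tau_i>h)=\theta_i^h$ for $h\ge0$. It is independent of $(X_i,\bar U_i)$, where $\bar U_i=U_i+U_i'$.

Call expert $i$ *exposed by visit $h$* if $X_i\ne0$ and $\tau_i\le h$, and put

$$O_{i,h}=\big(\bar U_i,\ (X_i,\tau_i)\,\mathbf 1\{i\text{ is exposed by visit }h\}\big).$$

The variable $O_{i,h}$ determines $O_{i,h-1}$.

### A.2 Admissible concealment

We construct reports inductively so that the report at the $h$th visit to $i$ is a function of the message and $O_{i,h}$.

Consider the event that query $t$ is this visit. The message determines whether the event occurs. Let $(\tilde M,\tilde H)$ equal $(M_t,H_t)$ on the event, and a dummy symbol and zero elsewhere.

By induction, $\tilde M$ is a function of $O_{i,h-1}$ and the other experts' primitives. The target $\tilde H$ is a function of these and $X_i$. The other experts' primitives are independent of $\mathcal F_i$, which has two consequences:

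- Given $O_{i,h-1}$, the message $\tilde M$ is independent of $\mathcal F_i$.
- The ideal response on the event has the form $\chi(\tilde M,O_{i,h-1},X_i)$.

The expert reports the ideal response if exposed by visit $h$, and reports $\chi(\tilde M,O_{i,h-1},0)$ otherwise. This report is local and continues the induction.

To check (2), condition on $(\tilde M,O_{i,h-1})$. If the expert was already exposed, the error is zero. Otherwise, the conditional probabilities of $X_i=0$ and $X_i\ne0$ are proportional to

$$p_0=1-\delta v_i,\qquad p_1=\delta v_i\theta_i^{h-1}.$$

Given also $X_i\ne0$, the sign is uniform, and independently $\tau_i>h$ with probability $\theta_i$. Write $\chi_0,\chi_\pm$ for the ideal responses at $0,\pm a$. Cauchy–Schwarz gives

$$\theta_ip_1(\chi_\pm-\chi_0)^2\le\theta_i\Big(1+\frac{p_1}{p_0}\Big)\big(p_0\chi_0^2+p_1\chi_\pm^2\big)\le\rho_i\big(p_0\chi_0^2+p_1\chi_\pm^2\big),$$

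because $p_0+p_1\le1$ and $p_0\ge1-\delta$. Average over the sign and divide by $p_0+p_1$. The left side becomes the conditional error energy, and the right side becomes $\rho_i$ times the conditional energy of the ideal response. Averaging over $O_{i,h-1}$ proves (2).

### A.3 The undisclosed variance

Condition on $\bar U_1,\dots,\bar U_n$. Let $N_i$ be the visit counts in the run where every $X_i$ is zero. Let $\mathcal N$ be the event that no expert $i$ is exposed by visit $N_i$. On $\mathcal N$, the actual run coincides with that run, so the forecast is constant.

The event $\mathcal N$ is invariant under sign changes of the $X_i$, so cross terms vanish. The conditional risk is therefore at least

$$\sum_i\mathbb E[X_i^2;\mathcal N]\ge\sum_ia^2\delta v_i\theta_i^{N_i}\prod_{j\ne i}(1-\delta v_j)\ge(1-\delta)^{L+2}\sum_iv_i\rho_i^{N_i}.$$

Apply (7), average over the conditioning, and let $\delta\to0$. □

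## B Correlated lower bounds

We use the Gaussian maximal correlation theorem (Kolmogorov & Rozanov, 1960). For two jointly Gaussian families, the supremum of correlations between their square-integrable functions equals the supremum over their linear combinations.

### B.1 The information structure

**Lemma 8 (Two Gaussian families).** *Let $(X_k)$ be a finite or infinite centered Gaussian sequence whose odd-indexed members are independent. Suppose every linear combination of odd members has correlation at most $\sqrt\gamma<1$ with every linear combination of even members. Let $W$ be an independent finite-valued variable seen by all experts. Give all even members to expert $p$, and give each odd member to one other expert determined by $W$. Then $\|F\|^2\le\gamma$ for every ordering of the experts.*

*Proof.* All projections respect the orthogonal decomposition over values of $W$, so fix one value. Since $F$ annihilates constants, restrict to centered functions. The spaces $\mathcal H_i$ with $i\ne p$ are then mutually orthogonal.

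Let $\Pi_1$ and $\Pi_2$ project onto the sums of those spaces that precede and follow $p$, and put $\Pi=\Pi_1+\Pi_2$. Then $F=(I-\Pi_2)C_p(I-\Pi_1)$. The maximal correlation theorem gives $\|\Pi P_p\|^2\le\gamma$. In particular, $\operatorname{ran}\Pi+\mathcal H_p$ is closed.

If $r\in\mathcal H$ and $P_pr=0$, we can therefore write $r=C_pf$ with $f\in\operatorname{ran}\Pi$. We have $\|r\|^2\ge(1-\gamma)\|f\|^2$ and $\|r\|^2=\langle r,f\rangle\le\|\Pi r\|\|f\|$. Hence $\|\Pi r\|^2\ge(1-\gamma)\|r\|^2$.

For $h\in\mathcal H$, decompose $(I-\Pi_1)h=r+x$ with $P_pr=0$ and $x\in\mathcal H_p$. Since $\Pi_1r=-\Pi_1x$,

$$\|Fh\|^2=\|r\|^2-\|\Pi r\|^2+\|\Pi_1x\|^2\le\gamma\big(\|r\|^2+\|x\|^2\big)\le\gamma\|h\|^2.\qquad\square$$

**The chain.** Put $b=q^{1/4}$, so that $2b/(1+b^2)=\sqrt\gamma$. For independent standard Gaussians $U_k$, define the links and the target by

$$X_1=U_1,\qquad X_k=U_k-bU_{k-1}\ \ (k\ge2),\qquad Y=\sqrt{1-b^2}\sum_{k\ge1}b^{k-1}U_k.$$

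The target is uncorrelated with $X_k$ for $k\ge2$, and nonadjacent links are uncorrelated. Also $X_{\le k}$ and $U_{\le k}$ generate the same $\sigma$-field. Therefore

$$(Y,X_{<m})\text{ is independent of }X_{>m}\quad(m\ge1),\qquad \operatorname{Var}(Y\mid X_{\le2k})=q^k. \tag{8}$$

Adjacent links have absolute correlation $c=b/(1+b^2)$, except that the first pair has at most $\sqrt2c$. Take an odd and an even combination, each of unit variance, with coefficients $\alpha_k$ on the normalized links. Their correlation is at most

$$\sqrt2c\,|\alpha_1\alpha_2|+c\sum_{k\ge2}|\alpha_k\alpha_{k+1}|\le c\sum_k\alpha_k^2=2c=\sqrt\gamma.$$

**Owners and erasures.** Fix an expert $p$ and a distribution $\pi$ on experts with $\pi_p=0$. Expert $p$ owns the even links. For $k\le L$, link $2k-1$ belongs to $J_k$, drawn independently from $\pi$. Later odd links belong to a fixed expert other than $p$.

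For $t\le L$ and $i\le n$, draw independent coins $\omega_{t,i}\in\{0,1\}$ with mean $1-\rho_i$. All experts see $W=(J,\omega)$, which is independent of the chain. The target lies in the closed span of the links, so Lemma 8 places this instance in $\mathcal D_\gamma$. The experts report

$$R_t=\omega_{t,i_t}m_t. \tag{9}$$

### B.2 What a transcript reveals

Fix the seed, and pad the protocol to $L$ queries with zero targets. Define

$$k_0=0,\qquad k_t=k_{t-1}+\omega_{t,i_t}\mathbf 1\{i_t=J_{k_{t-1}+1}\}.$$

The *record* at time $t$ is $(i_s,\omega_{s,i_s},k_s)_{s\le t}$. For a possible record $\Gamma$, let $\mathcal W_\Gamma$ be the set of values of $W$ that produce $\Gamma$ when its list of experts is queried.

**Lemma 9 (Only a prefix is revealed).** *For every record $\Gamma$ of length $t$ with $k_t=k$, there are a Borel set $\mathcal B_\Gamma\subseteq\mathbb R^{2k}$ and a Borel map $\psi_\Gamma$ with the following property. Almost surely, the run has record $\Gamma$ exactly when*

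$$W\in\mathcal W_\Gamma\quad\text{and}\quad X_{\le2k}\in\mathcal B_\Gamma,$$

*and in that case $(R_1,\dots,R_t)=\psi_\Gamma(X_{\le2k})$. The reports (9) satisfy (2).*

*Proof.* The claim is trivial at $t=0$. Assume it for $\Gamma$, and let $\mathcal B\subseteq\mathcal B_\Gamma$ be the set on which the protocol next selects expert $i$.

The expert sees $W$, so we may compute the ideal response conditionally on $W=w\in\mathcal W_\Gamma$. Under this conditioning, $\{X_{\le2k}\in\mathcal B\}$ is the event that the queried list is the list of $\Gamma$ followed by $i$. The message determines whether this event occurs.

Let $(\tilde M,\tilde H)$ equal $(M_{t+1},H_{t+1})$ on this event, and a dummy symbol and zero elsewhere. Then $\tilde M$ is a function of $X_{\le2k}$, and $\tilde H$ is a function of $(Y,X_{\le2k})$. Both functions depend only on $(\Gamma,i)$. On the event,

$$m_{t+1}=\mathbb E[\tilde H\mid\tilde M,\ \text{the links owned by }i].$$

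Set $m=2k+2$ if $i=J_{k+1}$, and $m=2k+1$ otherwise. Expert $i$ does not own link $m$. By (8), all later links can be dropped from the conditioning. The owners of earlier links are determined by $\Gamma$, $i$, and $\mathbf 1\{i=J_{k+1}\}$. Thus the ideal response is a function of $X_{<m}$ specified by these three quantities.

If the coin is one, the new record contains these quantities, and $m-1\le2k_{t+1}$. If the coin is zero, the report is zero. Finally, an extension $\Gamma'$ of $\Gamma$ by expert $i$ occurs exactly when $W\in\mathcal W_{\Gamma'}$ and $X_{\le2k}\in\mathcal B$. This completes the induction.

The argument also shows that $(M_t,m_t)$ depends only on the links, the owners, and coins before time $t$. Hence $\mathbb E[e_t^2\mid M_t]=\rho_{i_t}\mathbb E[m_t^2\mid M_t]$. The error is local because the expert sees the coin. □

The variable $Y-\mathbb E[Y\mid X_{\le2k}]$ is centered, has variance $q^k$, and is independent of $(W,X_{\le2k})$. Summing over final records in Lemma 9 shows that every decoder has

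$$\text{risk}\ge\mathbb E\,q^{k_L}. \tag{10}$$

### B.3 Proof of Theorem 4

**Schedules fixed by the seed.** Let $N_j$ be the visit counts, and choose $j$ maximizing $\mathbb E\hat\rho_j^{N_j}$. This choice does not use the realized seed. Concentrate $\pi$ at $j$ and take any $p\ne j$. Given the seed, $k_L$ is binomial with parameters $N_j$ and $1-\rho_j$. By (10) and (3), the risk is at least $\mathbb E\hat\rho_j^{N_j}\ge V_L(\hat{\boldsymbol\rho})$.

**Adaptive schedules.** Let $p$ minimize $s_p$. Put $S'=S-s_p\ge S/2$ and $\pi_i=s_i/S'$ for $i\ne p$. Let $\mathcal I_t$ be the set of experts queried with coin one since the last increase of $k_t$, or since the start if there has been none. The set is emptied at each increase. Define

$$\Psi_t=k_t+\pi(\mathcal I_t).$$

Condition on the record $\Gamma$ at time $t$ and on the next expert $i$. By Lemma 9 and independence of $W$ from the chain, $W$ has its prior law conditioned on $\mathcal W_\Gamma$. That set fixes the used coins and $J_1,\dots,J_{k_t}$, and requires $J_{k_t+1}\notin\mathcal I_t$. It imposes no other constraint.

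If the next coin is zero or $i\in\mathcal I_t$, the potential does not change. Otherwise, it increases by $1-\pi(\mathcal I_t)$ with probability $\pi_i/(1-\pi(\mathcal I_t))$, and by $\pi_i$ with the remaining probability. Its expected increase is therefore at most

$$2\pi_i(1-\rho_i)\le2/S'\le4/S.$$

Thus $\mathbb Ek_L\le4L/S$. Jensen's inequality and (10) give risk at least $q^{4L/S}$. □

### B.4 The lower bound for residual summation

Fix a summation protocol with budget $L$. Since $\sum_j\mathbb EN_j\le L$, some expert $j$ has $(1-\rho_j)\mathbb EN_j\le L/S$.

For $\gamma>0$, take standard Gaussians $X_1,X_2$ with correlation $\sqrt\gamma$. Give $X_1$ to $j$, give $X_2$ to another expert $p$, and let everyone see the coins. Set $Y=(X_1-\sqrt\gamma X_2)/\sqrt\mu$. Lemma 8 places this instance in $\mathcal D_\gamma$. Use the reports (9). They are admissible because each ideal response involves only earlier coins.

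Given the coins, the residual lies in the span of $X_1,X_2$ and is orthogonal to one of them, initially $X_2$. It changes only at an unerased query to the owner of the other variable. Its squared norm is then multiplied by $\gamma$, and the two variables exchange roles.

Changes therefore alternate between $j$ and $p$, starting with $j$. Their number is at most twice the number of unerased queries to $j$, so its mean is at most $2L/S$. Jensen's inequality gives risk at least $\gamma^{2L/S}$.

At $L=Q^{\rm sum}$, it follows that $\ell S/\log(1/\gamma)\le2L$, which also holds when $\gamma=0$. Theorem 3 and (4) give $n+\ell\Lambda\le3L$. Hence $\Phi_\gamma\le5L$. □

## C Stability of extrapolated sweeps

This appendix proves Theorem 7. For the symmetric list, $G=F^*F$. Put $A=I-G$, so that $\mu I\preceq A\preceq I$ and $I-G^2\preceq2A$. Lemma 5 gives

$$\|Bf\|\le\sqrt2\,\|A^{1/2}f\|,\qquad \|A^{-1/2}K\mathbf d\|\le\sqrt2\,\|\mathbf d\|. \tag{11}$$

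Let $\mathbf x_k$ and $\mathbf d_k$ be the ideal corrections and defects in sweep $k$, and define

$$\xi_k=-A^{-1/2}K\mathbf d_k,\qquad E=\sum_{k=1}^T\|\mathbf d_k\|,\qquad \Xi=\sum_{k=1}^T\|\xi_k\|\le\sqrt2E.$$

Then $r_k=Gy_k+A^{1/2}\xi_k$. Extend $y_k,\mathbf x_k,\mathbf d_k$ by zero for $k\le0$, and write $\Delta$ for the backward difference.

### C.1 The response of the recursion

Use formal power series modulo $z^{T+1}$, with $\tilde y=\sum_{k\ge1}y_kz^k$ and likewise $\tilde r,\tilde\xi$. The extrapolation rule reads $\tilde y=z(1-z)y+z(2-z)\tilde r$. Substituting for $\tilde r$ gives

$$\tilde y=\tilde h\,\big[z(1-z)y+z(2-z)A^{1/2}\tilde\xi\,\big],\qquad \tilde h=(I-2Gz+Gz^2)^{-1}=\sum_{k\ge0}h_k(G)z^k. \tag{12}$$

Set $h_k=0$ for $k<0$. Write a spectral value of $G$ as $g=\cos^2\theta$ with $0<\theta\le\pi/2$. The corresponding value of $A^{1/2}$ is $\sin\theta$. For $\lambda=e^{\mathrm i\theta}\cos\theta$,

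$$1-2gz+gz^2=(1-\lambda z)(1-\bar\lambda z),\qquad h_k(g)=\frac{\operatorname{Im}(e^{\mathrm i\theta}\lambda^k)}{\sin\theta},\qquad |1-\lambda|=\sin\theta.$$

Summing a geometric series and applying the spectral theorem, we obtain

$$\|A^{1/2}h_m(G)\|\le1,\qquad \Big\|A\sum_{k=0}^mh_k(G)\Big\|\le2\qquad(m\ge0). \tag{13}$$

For $k\ge j$, the same formula gives $|\Delta^jh_k(g)|\le\sin^{j-1}\theta\,\cos^{k-j}\theta$. The function $\sin^3\theta\cos^m\theta$ is maximized at $\sin^2\theta=3/(m+3)$. An integral comparison therefore yields

$$\sum_{m\ge0}\sup_\theta\ \sin^3\theta\cos^m\theta\le\sum_{m\ge0}\Big(\frac3{m+3}\Big)^{3/2}\le7.$$

It remains to include the terms with $k<j$. For $j=2$ they are $1$ and $2g-2$, with absolute values at most $1$ and $2$. For $j=3$ they are $1$, $2g-3$, and $4g^2-7g+3$, with absolute values at most $1$, $3$, and $3$. Consequently,

$$\sum_{k\ge0}\|A\,\Delta^2h_k(G)\|\le10,\qquad \sum_{k\ge0}\|A^{1/2}\Delta^3h_k(G)\|\le14.$$

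Multiply (12) by $A^{1/2}(1-z)^2$ and sum the norms of the coefficients. The coefficients of $z(2-z)$ have absolute sum three, so

$$\sum_{k=1}^T\|A^{1/2}\Delta^2y_k\|\le14\|y\|+30\,\Xi. \tag{14}$$

### C.2 The total defect

Since $\mathbf u_k=\mathbf x_k+\mathbf d_k$ and $\mathbf x_k=By_k+D\mathbf d_k$, the guesses satisfy

$$\mathbf x_k-\hat{\mathbf u}_k=B\Delta^2y_k+D\Delta^2\mathbf d_k-2\mathbf d_{k-1}+\mathbf d_{k-2}.$$

Sum (5) over the epoch, and use (11), (14), and $\|D\|\le1$:

$$E\le\sigma\big[\sqrt2\,(14\|y\|+30\,\Xi)+7E\big]\le\sigma\big[14\sqrt2\,\|y\|+67E\big].$$

With $\sigma=1/256$, this gives $E\le14\sqrt2\,\|y\|/189$. Hence $\Xi\le28\|y\|/189\le\|y\|/6$. The bound does not depend on $n$, $\gamma$, or $T$.

### C.3 Contraction and query count

The sum $T\bar y$ is the coefficient of $z^T$ in $\tilde y/(1-z)$. The coefficients of $\tilde h/(1-z)$ are the partial sums in (13). Thus (12) and (13) give

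$$T\sqrt\mu\,\|\bar y\|\le T\|A^{1/2}\bar y\|\le\|y\|+6\,\Xi\le2\|y\|.$$

Since $T\ge4/\sqrt\mu$, we conclude that $\|\bar y\|\le\|y\|/2$.

We have $\log(\sigma^{-2})<12$, so a symmetric sweep costs at most $2(n+12\Lambda)\le26S$ queries. As $T\le5/\sqrt\mu$, an epoch costs at most $130S/\sqrt\mu$. Finally, $\lceil\ell/\log4\rceil\le\ell/\log2$ epochs reach risk $\varepsilon$, using at most $190\,S\ell/\sqrt\mu$ queries. □
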